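# Convergence estimates for multigrid algorithms with SSC smoothers and rough coefficients: when more smoothing helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the contraction number of the symmetric V-cycle depends on the number $m$ of smoothing steps, for linear finite elements and symmetric, uniformly elliptic, bounded measurable coefficients. No elliptic regularity is assumed. For uniform refinement and pointwise smoothers such as symmetric Gauss–Seidel, we give a necessary and sufficient condition for the contraction number to tend to zero as $m\to\infty$, uniformly in the number of levels. For a scalar coefficient, the condition is the decay of an explicit mean oscillation. It holds for every uniformly continuous coefficient, although the rate can be of exact order $(\log m)^{-\beta}$ for any $\beta>1$. It fails for some coefficients arbitrarily close to a constant. We then consider local refinement with arbitrary hanging nodes and smoothers at least as strong as Richardson relaxation on the whole level. If the oscillation is summable, we obtain a level-independent bound that tends to zero. For piecewise Hölder coefficients this bound is $C/(C+m^\alpha)$ for some $\alpha>0$.

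## 1. Introduction

A classical result of multigrid theory says that additional smoothing improves the V-cycle on all levels at once. Under full elliptic regularity, Braess and Hackbusch [5] bounded its contraction number by $C/(C+m)$. See [15] for a recent version with polynomial smoothers.

Much later work has weakened the regularity hypothesis. Bramble, Pasciak, Wang and Xu [7] removed it, with a bound that depends on the number of levels. Bramble and Pasciak [6] obtained level-independent bounds without full regularity, also under local refinement, and bisection meshes are treated in [10, 13]. These bounds do not tend to zero with $m$. Algebraic decay in $m$ was recovered by Brenner [8, 9] under partial regularity on quasi-uniform meshes. On the other hand, rapidly oscillating coefficients are known to degrade standard coarse corrections, which motivates methods based on homogenization [17].

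Aulisa, Bornia, Calandrini and Capodaglio [1] studied the dependence on smoothing with no regularity. Their main theorem bounds the contraction number on level $J$ by
$$\frac1{1+2m_J(1-\delta_J)},$$
provided $m_k(1-\delta_k)$ is non-increasing. Here $m_k$ is the number of steps on level $k$, and $\delta_k$ bounds the contraction number of the smoother used alone. For fixed $m_J$, the estimate is uniform only if the smoother is already a uniformly convergent solver. For Gauss–Seidel, $1-\delta_J$ is of order $4^{-J}$. For the successive subspace correction (SSC) schemes that [1] applies to meshes with arbitrary hanging nodes, a uniform bound is reached with $m_k$ of order $k^2$. Improvement with $m$ on such meshes was observed numerically in [2].

Our first aim is to determine exactly when the V-cycle with an ordinary pointwise smoother can be improved without limit. Let $\gamma(m)$ be the supremum over $J$ of its contraction number under uniform refinement. Let $\omega(n)$ be the largest mean square error, on an element of any level, made by averaging the coefficient over the elements $n$ levels finer. For scalar coefficients, Theorem 4 shows that
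$$\gamma(m)\to0\quad\Longleftrightarrow\quad\omega(n)\to0,\qquad\text{and}\qquad \inf_m\gamma(m)\ge c\lim_n\omega(n).$$
For matrix coefficients, $\omega(n)\to0$ is sufficient, and the exact criterion is the decay of a strengthened Cauchy–Schwarz constant. We also find continuous coefficients for which $\gamma(m)$ has exact order $(\log m)^{-\beta}$. No algebraic estimate of the kind in [8, 9] can hold for them.

Our second aim is local refinement. If $\sum_n\omega(n)<\infty$, Theorem 5 gives a bound that tends to zero with $m$ and is independent of $J$ and of the hanging nodes. The smoother need only be as strong as Richardson relaxation, and no monotonicity is required of $m_k$. To our knowledge, both theorems are new. As a by-product we sharpen the bounds of [1] for its own local refinement schemes.

Section 2 contains abstract upper and lower bounds for the V-cycle. Section 3 describes the SSC smoothers. Section 4 treats uniform and local refinement, and Section 5 concludes.

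## 2. The multigrid algorithm

Let $V_0\subset V_1\subset\cdots$ be finite-dimensional spaces carrying inner products $(\cdot,\cdot)$ and $a(\cdot,\cdot)$, with norms $\|\cdot\|$ and $\|\cdot\|_E$. Given the finest level $J$, let $Q_k,P_k:V_J\to V_k$ be the respective orthogonal projections. We set $Q_k=0$ for $k<0$ and $Q_k=I$ for $k>J$. Define $A_k$ on $V_k$ by $(A_ku,v)=a(u,v)$. A smoother $B_k$ has error operator $S_k=I-B_kA_k$, and $S_0=0$.

**Algorithm 1 (V-cycle).** On level $0$, solve exactly. On level $k\ge1$, improve an approximate solution $z$ of $A_ku=f$ as follows.

1. Repeat $z\leftarrow z+B_k(f-A_kz)$ a total of $m_k\ge1$ times.
2. Add the result of the level $k-1$ cycle with data $Q_{k-1}(f-A_kz)$ and zero initial guess.
3. Repeat step 1.

The error operators are symmetric and positive semidefinite with respect to $a$, and satisfy
$$E_0=0,\qquad E_k=S_k^{m_k}\,[I-(I-E_{k-1})P_{k-1}]\,S_k^{m_k}.\tag{1}$$

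The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $J$, the levels, the numbers of steps and the other integer parameters. They may depend on the constants in the hypotheses. Geometrically weighted sums over levels are estimated by Young's convolution inequality without further mention. Throughout,
$$N=\lfloor\log_4m\rfloor,\qquad\text{and}\qquad\gamma(m)=\sup_J\|E_J\|_E\ \text{ when all } m_k=m.$$

### 2.1. Convergence analysis

Put $\Delta_k=Q_k-Q_{k-1}$ and $(u,v)_*=\sum_k4^k(\Delta_ku,\Delta_kv)$. The $Q_k$ and $\Delta_k$ are orthogonal projections for this inner product too. For every integer $j$,
$$\|Q_jw\|_*\le2^j\|w\|,\qquad\|(I-Q_j)w\|\le2^{-j}\|w\|_*.\tag{2}$$

**Assumption 1.** There are $0<\lambda<\Lambda$ with $\lambda\|v\|_*^2\le a(v,v)\le\Lambda\|v\|_*^2$ on every $V_J$.

**Assumption 2.** For $k\ge1$, $B_k$ is symmetric, $S_k$ is positive semidefinite with respect to $a$, and $(B_kf,f)\gtrsim4^{-k}\|f\|^2$ on $V_k$.

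**Assumption 3 (pointwise smoother).** For $k\ge1$, $(B_kf,f)\lesssim4^{-k}\|f\|^2$ on $V_k$.

Assumptions 1 and 2 are in force throughout this section. Assumption 3 is used only where stated.

#### 2.1.1. Smoothing and approximation properties

Given $v\in V_J$, we follow the error down the cycle. Set $e_{J+1}=v$, $m_0=1$ and, for $k=J,\dots,0$,
$$u_k=(I-S_k^{m_k})P_ke_{k+1},\qquad e_k=e_{k+1}-u_k,\qquad\rho_k^2=\|e_{k+1}\|_E^2-\|e_k\|_E^2.$$
Let $\rho^2=\sum_k\rho_k^2$. This energy bookkeeping is standard in subspace correction theory [20, 21]. Induction on $k$ in (1) gives
$$\|e_0\|_E^2=\|(I-P_k)e_{k+1}\|_E^2+a(E_kP_ke_{k+1},P_ke_{k+1}),$$
and therefore
$$a(E_Jv,v)=\|e_0\|_E^2=\|v\|_E^2-\rho^2.\tag{3}$$

**Lemma 1 (Smoothing property).** *Let $m_k\ge m$ for $k\ge1$. Then $\|u_k\|_E\le\rho_k$ and*
$$|a(e_k,w)|\lesssim2^{k-N}\rho_k\|w\|\qquad(w\in V_k).\tag{4}$$
*If $m_k=m$ for $k\ge1$ and Assumption 3 holds, then also*
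$$\|u_k\|\lesssim2^{N-k}\rho_k.\tag{5}$$

*Proof.* For $k=0$ we have $\|u_0\|_E=\rho_0$ and $P_0e_0=0$, which suffices. Let $k\ge1$, $y=P_ke_{k+1}$ and $r=m_k$. Then $\rho_k^2=a((I-S_k^{2r})y,y)$. On the spectrum of $S_k$, which lies in $[0,1)$,
$$(1-s^r)^2\le1-s^{2r},\qquad2r(1-s)s^{2r}\le1-s^{2r},\qquad\frac{(1-s^r)^2}{1-s}\le r(1-s^{2r}).$$
The first inequality bounds $\|u_k\|_E$. The second, also used in [1], gives
$$4^{-k}\|A_kS_k^ry\|^2\lesssim a((I-S_k)S_k^{2r}y,y)\le\rho_k^2/(2r),$$
and hence (4). The third gives $4^k\|u_k\|^2\lesssim(B_k^{-1}u_k,u_k)=a((I-S_k)^{-1}u_k,u_k)\le r\rho_k^2$. ∎

In place of regularity we measure the coupling between distant levels.

**Definition 1.** Define $G$ on $V_J$ by $(Gu,v)_*=a(u,v)$. A *band* is a space $X=X_{j,k}=(Q_k-Q_j)V_J$ with $j\le k$, and $G_X=(Q_k-Q_j)G|_X$. For an operator $Y$ on a band and $n\ge0$, let
$$\sigma(Y,n)=\max_j\|(I-Q_{j+n})YQ_j\|_*.$$
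Finally, let
$$\eta(n)=\sup_J\sigma(G,n),\qquad\tau(n)=\sup_{J,X}\sigma(G_X^{-1},n).$$

These sequences are bounded and non-increasing. Up to constants, $\eta(n)$ is the supremum of $a(v,z)/(\|v\|_E\|z\|_E)$ over all $j$, $v\in V_j$ and $z$ with $Q_{j+n}z=0$. The next lemma adapts familiar arguments on the decay of inverse matrices [12, 14].

**Lemma 2.** *Let $Y$ be self-adjoint for $(\cdot,\cdot)_*$ on a band, with spectrum in $[\lambda',\Lambda']$, $0<\lambda'<\Lambda'$. Put $q=1-\lambda'/\Lambda'$. For $n\ge0$ and $p\ge1$,*
$$\sigma(Y^{-1},pn)\lesssim\sigma(Y,n)+q^p,\tag{6}$$
$$\sigma(Y^{-1},4n)\lesssim\sigma(Y,n)+\sigma(Y^{-1},n)^2.\tag{7}$$
*Moreover, each of the following properties passes from $\eta$ to $\tau$: convergence to zero, decay of order $(1+n)^{-b}$ with $b>0$, and exponential decay (possibly at a smaller rate). The bound for $\tau$ depends only on $\lambda$, $\Lambda$ and the bound for $\eta$.*

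*Proof.* Inserting $Q_{j+n'}+(I-Q_{j+n'})$ between the factors shows that
$$\sigma(YY',n+n')\le\sigma(Y,n)\|Y'\|_*+\|Y\|_*\sigma(Y',n')$$
for any two operators. For $R=I-Y/\Lambda'$ we obtain $\sigma(R^r,rn)\le rq^{r-1}\sigma(Y,n)/\Lambda'$. In $\Lambda'Y^{-1}=\sum_{r\ge0}R^r$, use this for $r\le p$ and use $\|R^r\|_*\le q^r$ otherwise. This proves (6).

For (7), let $i=j+2n$ and $K=Q_iY(I-Q_i)-(I-Q_i)YQ_i$. Since $K=Q_iY-YQ_i$,
$$(I-Q_{j+4n})Y^{-1}Q_j=(I-Q_{j+4n})Y^{-1}KY^{-1}Q_j.$$
With $Z=Q_{i+n}-Q_{i-n}$ we have $\|K-ZKZ\|_*\le4\sigma(Y,n)$. Both $(I-Q_{j+4n})Y^{-1}Z$ and $ZY^{-1}Q_j$ have norm at most $\sigma(Y^{-1},n)$. This proves (7).

Since $\sigma(G_X,n)\le\eta(n)$, convergence to zero passes to $\tau$ by (6). If $\eta(n)\lesssim(1+n)^{-b}$, put $t_r=4^{rb}\tau(4^r)$. Once $\tau(4^r)$ is small, (7) gives $t_{r+1}\le C+t_r/2$, so $t_r$ is bounded.

If $\eta(n)\lesssim2^{-sn}$, put $W=\sum_k2^{tk}\Delta_k$. Summing over block diagonals,
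$$\|WG_XW^{-1}-G_X\|_*\le2\sum_{r\ge1}(2^{tr}-1)\eta(r-1)\le\lambda/2$$
for small $t>0$. Hence $\|WG_X^{-1}W^{-1}\|_*\le2/\lambda$, and $\tau(n)\lesssim2^{-tn}$. ∎

By Lemma 1, $m$ pointwise steps act on about $N$ levels. For $N\ge1$ and $0\le k\le J$, we therefore let $\Psi_k$ be the $a$-orthogonal complement of $X_{k-N,k-1}$ in $X_{k-N,k}$. With $V_{-1}=\{0\}$, we have $V_k=V_{k-1}\oplus\Psi_k$ and
$$a(\psi,w)=a(\psi,Q_{k-N}w)\qquad(\psi\in\Psi_k,\ w\in V_{k-1}).\tag{8}$$
Let $\Pi_k$ be the $a$-orthogonal projection onto $\Psi_k$. Let $\mu=\mu(N,J)$ be the least number such that
$$\sum_k\|\Pi_kQ_{k-N}w\|_E^2\le\mu^2\|w\|_E^2\qquad(w\in V_J).\tag{9}$$

**Lemma 3 (Approximation property).** *Let $\psi_k\in\Psi_k$, $w=\sum_k\psi_k$ and $s^2=\sum_k\|\psi_k\|_E^2$. Then, for $n\ge0$,*
$$\|Q_{k-1-n}\psi_k\|_*\lesssim\tau(n)\|\psi_k\|_E,\tag{10}$$
$$s\le(1+2\mu)\|w\|_E,\qquad\|w\|_E\le(1+2\mu)s.\tag{11}$$

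*Proof.* For $X=X_{k-N,k}$ we have $Q_{k-1}G_X\psi_k=0$. Thus $\psi_k=G_X^{-1}(I-Q_{k-1})G_X\psi_k$, and (10) follows by taking adjoints in the definition of $\tau$.

Next, $Q_{k-N}\psi_l=0$ for $l\ge k$, so $Q_{k-N}\sum_{l<k}\psi_l=Q_{k-N}w$. By (8) and (9),
$$\big|\|w\|_E^2-s^2\big|=2\Big|\sum_ka(\psi_k,Q_{k-N}w)\Big|\le2\mu s\|w\|_E.$$
This implies (11). ∎

#### 2.1.2. Error bounds

The first bound uses a non-increasing sequence $\kappa$ such that, for all $J$, $n\ge0$ and $w\in V_J$,
$$\sum_k\|\Delta_kGQ_{k-1-n}w\|_*^2\le\kappa(n)^2\|w\|_*^2.\tag{12}$$
Taking $w\in V_j$ and keeping the terms $k>j+n$ shows that $\eta(n)\le\kappa(n)$.

**Theorem 1.** *Let (12) hold with $\sum_i\kappa(i)^2\lesssim1$. Let $m_k\ge m$ for $k\ge1$, and put $n=\lfloor N/3\rfloor$. Then*
$$\|E_J\|_E\le\frac{\varepsilon}{1+\varepsilon},\qquad\varepsilon\lesssim4^{-n}+\tau(n)^2+\sum_{i\ge n}\kappa(i)^2.$$
*If moreover $m_k=m$, Assumption 3 holds and $\kappa(i)\lesssim(1+i)^{-b}$ with $b>1/2$, one can take $\varepsilon\lesssim(1+N)^{-2b}$.*

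*Proof.* By (3) it suffices to show $\|e_0\|_E^2\le\varepsilon\rho^2$. For $i\ge0$ put $y_i=\sum_{j<J}\Delta_{j-i}u_j$. Then $\sum_i\|y_i\|_*^2\lesssim\rho^2$ and, for $k\le J$,
$$e_0=e_k-\sum_{j<k}u_j=e_k-\sum_{i\ge0}Q_{k-1-i}y_i.$$
Apply $\Delta_kG$ and take the $\ell^2$ norm in $k$. Since $\|\Delta_kGe_k\|_*\lesssim2^{-N}\rho_k$ by (4), inequality (12) yields
$$\|e_0\|_E\lesssim2^{-N}\rho+\sum_i\kappa(i)\|y_i\|_*.\tag{13}$$

Let $j<J$ and $l,p\ge0$. Put $g=Q_jGu_j$ and $w=(I-Q_{j-l-p})g$. By (4) and (2),
$$\|w\|_*^2=a(e_{j+1}-e_j,w)\lesssim2^{l+p-N}(\rho_j+\rho_{j+1})\|w\|_*.$$
As $u_j=G_{V_j}^{-1}g$, we have $\|(I-Q_{j-l})u_j\|_*\le\tau(p)\|g\|_*+\lambda^{-1}\|w\|_*$. Squaring and summing over $j$ gives
$$\Big(\sum_{i<l}\|y_i\|_*^2\Big)^{1/2}\lesssim(\tau(p)+2^{l+p-N})\rho.\tag{14}$$
Split the sum in (13) at $i=n$ and apply the Cauchy–Schwarz inequality to each part. Using (14) with $l=p=n$ for the first part proves the first claim.

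For the second claim, $\tau(p)\lesssim(1+p)^{-b}$ by Lemma 2. By (5), $\|y_i\|_*\lesssim2^{N-i}\rho$, so $\sum_{i\ge N-2}\|y_i\|_*\lesssim\rho$. For $p=1,2,4,\dots$ with $2p<N$, (14) gives
$$\sum_{\max(0,N-4p)\le i<N-2p}\|y_i\|_*\lesssim p^{1/2}(p^{-b}+2^{-p})\rho.$$
These bounds are summable because $b>1/2$, so $\sum_i\|y_i\|_*\lesssim\rho$. The part $i\ge n$ of (13) is then $O(\kappa(n)\rho)$, and the other part is bounded as before. ∎

The second bound needs no summability.

**Theorem 2.** *Let Assumption 3 hold, let $m_k=m\ge4$ for $k\ge1$, and put $n=\lfloor N/2\rfloor$. Then*
$$\|E_J\|_E^{1/2}\lesssim(1+\mu)\big(\mu+\tau(n)+2^{-n}\big).$$

*Proof.* Write $e_0=\sum_k\psi_k$ with $\psi_k\in\Psi_k$, and let $s$ be as in Lemma 3. Put $r_k=Q_{k-N}\sum_{j\ge k}u_j$. Since $e_0=e_k-\sum_{j<k}u_j$ and $\sum_ju_j=v-e_0$, (8) gives
$$\|e_0\|_E^2=\sum_ka(e_k,\psi_k)-\sum_ka(Q_{k-N}(v-e_0),\psi_k)+\sum_ka(r_k,\psi_k).$$

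Splitting $\psi_k$ with $Q_{k-1-n}$ and using (2) and (10), we find
$$2^{k-N}\|\psi_k\|\lesssim(\tau(n)+2^{n-N})\|\psi_k\|_E.$$
By (4), the first sum is $O((\tau(n)+2^{-n})\rho s)$. By (9), the second has modulus at most $2\mu\|v\|_Es$. For the third, (9) gives $\|\Pi_kr_k\|_E\le\mu\|r_k\|_E$, while (2) and (5) give $\|r_k\|_E\lesssim\sum_{j\ge k}2^{k-j}\rho_j$. It is therefore $O(\mu\rho s)$.

The result follows from $\rho\le\|v\|_E$, (11) and (3). ∎

Conversely, fast convergence forces weak coupling.

**Theorem 3.** *Let Assumption 3 hold and put $q=1-\lambda/\Lambda$. For all $m,n,p\ge1$,*
$$\eta(pn)\lesssim\gamma(m)^{1/2}+m^{1/2}2^{-n}+q^p,\qquad\eta(4n)\lesssim\gamma(m)^{1/2}+m^{1/2}2^{-n}+\eta(n)^2.$$

*Proof.* Let $g\in V_j$, $v=G^{-1}g$ and $k=j+n+1\le J$. Since $a(v,w)=(g,Q_jw)_*$, (2) gives $\|A_Jv\|\le2^j\|g\|_*$.

The operators $K_l=I-(I-S_l^m)P_l$ have energy norm at most one, and
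$$v-e_k=\sum_{l\ge k}K_k\cdots K_{l-1}(I-K_l)v.$$
From $(1-s^m)^2\le m(1-s)$ and $A_lP_l=Q_lA_J$ we get
$$\|(I-K_l)v\|_E^2\le m(B_lQ_lA_Jv,Q_lA_Jv)\lesssim m4^{j-l}\|g\|_*^2.$$
Hence $\|v-e_k\|_E\lesssim m^{1/2}2^{-n}\|g\|_*$. Because $e_k-e_0\in V_{j+n}$,
$$\|(I-Q_{j+n})v\|_*\le\|e_0\|_*+\|v-e_k\|_*\lesssim(\gamma(m)^{1/2}+m^{1/2}2^{-n})\|g\|_*.$$
For $j+n\ge J$ the left side vanishes. We have thus bounded $\sigma(G^{-1},n)$. Apply (6) and (7) to $Y=G^{-1}$. ∎

## 3. Successive subspace correction smoothers

An SSC smoother splits $V_k=\sum_iV^i$ and corrects in each subspace in turn. Let $Q^i$ be the $(\cdot,\cdot)$-projection onto $V^i$, and let $R^i$ be a symmetric positive definite approximate inverse of $A^i=Q^iA_k|_{V^i}$. Put $T^i=R^iQ^iA_k$.

**Algorithm 2 (Symmetric SSC).** Perform $z\leftarrow z+R^iQ^i(f-A_kz)$ for all $i$ in a fixed order, and then for all $i$ in the reverse order.

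The two sweeps have mutually $a$-adjoint error operators, so $S_k$ is positive semidefinite.

### 3.1. Convergence analysis

In Section 4.4 we use the following theorem of Xu [20]. Suppose that every $R^iA^i$ has spectral radius at most one, and that every $v\in V_k$ has a splitting with $\sum_i((R^i)^{-1}v_i,v_i)\le K_0\,a(v,v)$. Suppose also that
$$\sum_{i,j}|a(T^ix_i,T^jy_j)|\le K_1\Big(\sum_ia(T^ix_i,x_i)\Big)^{1/2}\Big(\sum_ja(T^jy_j,y_j)\Big)^{1/2}$$
for all $x_i,y_j\in V_k$. Then
$$\|S_k\|_E\le1-\frac1{K_0(1+K_1)^2}.\tag{15}$$

### 3.2. One-dimensional subspaces

Let $\{\varphi_p\}$ be a basis of $V_k$. Split its stiffness matrix as $\mathsf A=\mathsf L+\mathsf D+\mathsf L^T$, with $\mathsf D$ diagonal and $\mathsf L$ strictly lower triangular. Consider Algorithm 2 with the corrections $c_p^{-1}(f-A_kz,\varphi_p)\varphi_p$. The choice $c_p=\mathsf A_{pp}$ is symmetric Gauss–Seidel. We call the choice $c_p=\sum_{p'}|\mathsf A_{pp'}|$ the *$\ell^1$-damped* version, after the diagonal used in [3].

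**Lemma 4.** *If $c_p\ge\mathsf A_{pp}$ and $c_p\gtrsim\sum_{p'}|\mathsf A_{pp'}|$, then $B_k$ is symmetric positive definite and, for $v=\sum_px_p\varphi_p$,*
$$(B_k^{-1}v,v)\asymp\sum_pc_px_p^2.$$

*Proof.* With $\mathsf C=\operatorname{diag}(c_p)$, multiplying the two sweeps gives
$$(B_k^{-1}v,v)=x^T(\mathsf C+\mathsf L)(2\mathsf C-\mathsf D)^{-1}(\mathsf C+\mathsf L)^Tx,$$
where $\mathsf C\le2\mathsf C-\mathsf D\le2\mathsf C$. The matrix $\mathsf C^{-1/2}(\mathsf C+\mathsf L)^T\mathsf C^{-1/2}$ has bounded norm by Schur's test. Its inverse has norm at most $2$, since
$$x^T(\mathsf C+\mathsf L)x=x^T(\mathsf C-\tfrac12\mathsf D+\tfrac12\mathsf A)x\ge\tfrac12x^T\mathsf Cx.\qquad∎$$

## 4. Refinement applications

### 4.1. Model problem and finite element discretization

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedral domain. Let $\Theta$ be a symmetric, bounded, measurable and uniformly positive definite matrix field. On $H_0^1(\Omega)$ we take the $L^2$ inner product and
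$$a(u,v)=(\Theta\nabla u,\nabla v).$$
The $L^2$ norm on a set $D$ is written $\|\cdot\|_D$.

**Definition 2 (Triangulations).** Let $\mathcal U_k$ be nested, conforming, uniformly shape-regular triangulations obtained by uniform midpoint refinement, with diameters $\asymp2^{-k}$. Let $\overline\Omega=\Omega_0\supset\Omega_1\supset\cdots$, where $\Omega_k$ is any union of closed simplices of $\mathcal U_{k-1}$. Set $\mathcal T_0=\mathcal U_0$, and obtain $\mathcal T_k$ from $\mathcal T_{k-1}$ by subdividing the simplices in $\Omega_k$. The spaces $\overline V_k$ and $V_k$ consist of the continuous piecewise linear functions in $H_0^1(\Omega)$ on $\mathcal U_k$ and $\mathcal T_k$, respectively.

The number of hanging nodes is unrestricted. Constants may now depend on $\Omega$, the uniform meshes and the ellipticity bounds, but never on the sets $\Omega_k$.

Let $M_j$ be averaging over each simplex of $\mathcal U_j$, with $M_j=0$ for $j<0$. Let $\mathcal F_j$ be the space of vector fields that are piecewise constant on $\mathcal U_j$.

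**Definition 3 (Oscillation).** With the Frobenius norm,
$$\omega(n)=\sup_{j\ge0}\ \max_{T\in\mathcal U_j}\ \frac1{|T|}\int_T|\Theta-M_{j+n}\Theta|^2.$$

This sequence is non-increasing. It tends to zero if $\Theta$ has vanishing mean oscillation. It also does so if $\Theta$ is uniformly continuous on each of finitely many Lipschitz subdomains partitioning $\Omega$, since the simplices cut by the interfaces fill a fraction $O(2^{-n})$ of $T$. If $\Theta$ is Hölder continuous on these subdomains, $\omega$ decays exponentially. The interfaces need not follow any mesh.

We use two classical facts. The first [4, 18] is that the $L^2$ projections $\overline Q_k$ onto $\overline V_k$ satisfy
$$\sum_{k\ge0}4^k\|v-\overline Q_kv\|^2\lesssim\|\nabla v\|^2\qquad(v\in H_0^1(\Omega)).\tag{16}$$
The second is the dyadic Carleson embedding, a consequence of Doob's maximal inequality. If $g_l\ge0$ and $\sum_{l\ge i}\int_Tg_l\le K|T|$ for all $i\ge0$ and $T\in\mathcal U_i$, then
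$$\sum_{i\ge0}\int_\Omega g_i|M_iF|^2\le4K\|F\|^2.\tag{17}$$

The next lemma follows the local refinement constructions of [6, 7], with an interpolant of Scott–Zhang type [19].

**Lemma 5.** *Assumption 1 holds. Moreover, every $v\in V_k$ equals $\sum_{l\le k}w_l$, where $w_l\in V_l$ is supported in $\Omega_l$ and $\sum_l4^l\|w_l\|^2\lesssim a(v,v)$.*

*Proof.* Let $w\in\overline V_l$, $j\le l$ and $T\in\mathcal U_j$. The divergence theorem and an inverse estimate give $|\int_T\nabla w|\lesssim|\partial T|^{1/2}2^{l/2}\|w\|_T$. Hence
$$\|M_j\nabla w\|\lesssim2^{(j-l)/2}\,2^l\|w\|.\tag{18}$$
For $w_l\in\overline V_l$ and $j\le l$ we have $(\nabla w_j,\nabla w_l)=(\nabla w_j,M_j\nabla w_l)$. Therefore
$$\Big\|\nabla\sum_lw_l\Big\|^2\lesssim\sum_l4^l\|w_l\|^2,\tag{19}$$
which gives $a(v,v)\lesssim\|v\|_*^2$.

For each interior vertex $p$ of $\mathcal U_l$, choose $T_p\in\mathcal U_l$ containing $p$, with $T_p\not\subset\Omega_{l+1}$ whenever possible. Let $(I_lv)(p)$ be the value at $p$ of the best affine approximation of $v$ in $L^2(T_p)$. This defines an $L^2$-bounded projection onto $\overline V_l$, so $\|v-I_lv\|\lesssim\|v-\overline Q_lv\|$.

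A function $v\in V_k$ is affine on each $T\in\mathcal U_l$ not contained in $\Omega_{l+1}$. By the choice of the $T_p$, $I_lv=v$ on every such $T$. In particular $I_lv\in V_l$. Thus $\|\Delta_{l+1}v\|\le\|v-I_lv\|$, and (16) with Poincaré's inequality gives $\|v\|_*^2\lesssim a(v,v)$. For the last claim take $w_0=I_0v$ and $w_l=(I_l-I_{l-1})v$. ∎

Applying (18) to the components $\Delta_lw$, $l>j$, we also obtain
$$\sum_j\|M_j\nabla(I-Q_j)w\|^2\lesssim\|w\|_*^2\qquad(w\in V_J).\tag{20}$$

Call a point of $\Omega$ a *free node* if it is a vertex of every element of $\mathcal T_k$ containing it. The space $V_k$ has a nodal basis $\{\varphi_p\}$ indexed by the free nodes [2].

**Lemma 6.** *In this basis, the $\ell^1$-damped smoother satisfies Assumption 2. Under uniform refinement, both it and symmetric Gauss–Seidel satisfy Assumptions 2 and 3.*

*Proof.* Let $K_p$ be a coarsest element containing the free node $p$. An interior vertex that is not free lies in an element strictly coarser than those of which it is a vertex. The value there is a convex combination of the vertex values of that coarser element. Iterating, we reach free or boundary nodes along touching elements of strictly decreasing level. Hence $\varphi_p\ge0$, $\sum_p\varphi_p\le1$, and $\varphi_p$ is supported within distance $O(\operatorname{diam}K_p)$ of $p$.

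On $K\in\mathcal T_k$, nonnegativity gives $|\nabla\varphi_p|\lesssim2^k|K|^{-1}\int_K\varphi_p$. Thus $\sum_p|\nabla\varphi_p|\lesssim2^k$ and
$$\sum_{p'}|\mathsf A_{pp'}|\lesssim4^k\int_\Omega\varphi_p\lesssim4^k|K_p|.$$
Also $\sum_p|K_p|v(p)^2\lesssim\|v\|^2$. Lemma 4 now gives Assumption 2. On uniform meshes, $\mathsf A_{pp}\asymp4^k|K_p|$ and $\sum_p|K_p|v(p)^2\asymp\|v\|^2$, so Lemma 4 gives the remaining claims. ∎

**Lemma 7.** *Inequality (12) holds with $\kappa(n)=C\big(\omega(\lfloor n/2\rfloor)^{1/2}+2^{-n/4}\big)$.*

*Proof.* Put $\Theta_i=M_i\Theta$ and $F_i=\nabla Q_iw=M_i\nabla w-M_i\nabla(I-Q_i)w$. For $p\ge0$ and $T\in\mathcal U_i$, orthogonality gives
$$\sum_{l\ge i}\int_T|\Theta_{l+p+1}-\Theta_{l+p}|^2\le\omega(p)|T|.$$
Use (17) for the first part of $F_i$. For the second, which lies in $\mathcal F_i$, use the single term $l=i$ and (20). We get
$$\sum_{i\ge0}\|(\Theta_{i+p+1}-\Theta_{i+p})F_i\|^2\lesssim\omega(p)\|w\|_*^2.\tag{21}$$
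In particular, the fields
$$r_s=\Theta_sF_s-\Theta_{s-1}F_{s-1}=\Theta_s\nabla\Delta_sw+(\Theta_s-\Theta_{s-1})F_{s-1}\in\mathcal F_s$$
satisfy $\sum_s\|r_s\|^2\lesssim\|w\|_*^2$.

Let $i=k-1-n\ge0$ and $z\in\Delta_kV_J$. Then $a(Q_iw,z)=(\Theta_kF_i,\nabla z)$, and
$$\Theta_kF_i=\sum_{s\le i}r_s+\sum_{p=0}^n(\Theta_{i+p+1}-\Theta_{i+p})F_i.$$
Applying (18) to $z$ in each term yields
$$\|\Delta_kGQ_iw\|_*\lesssim\sum_{s\le i}2^{(s-k)/2}\|r_s\|+\sum_{p=0}^n2^{(p-n)/2}\|(\Theta_{i+p+1}-\Theta_{i+p})F_i\|.$$
By (21), the $\ell^2$ norm in $k$ is at most a constant times
$$\Big(2^{-n/2}+\sum_{p=0}^n2^{(p-n)/2}\omega(p)^{1/2}\Big)\|w\|_*.$$
Split the sum at $p=\lfloor n/2\rfloor$. ∎

### 4.2. Uniform refinement: pointwise smoothers and an exact criterion

Here $V_k=\overline V_k$. Write $\bar\eta(n)=\eta(n)+2^{-n/2}$.

**Lemma 8.** *For $j,n\ge0$, $F\in\mathcal F_j$ and $z\in H_0^1(\Omega)$,*
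$$|(\Theta F,\nabla z)|\lesssim\|F\|\big(\bar\eta(n)\|\nabla z\|+2^{j+2n}\|z\|\big).\tag{22}$$
*If $\Theta=\theta I$ is scalar, then $\omega(4n)\lesssim\bar\eta(n)^2$.*

*Proof.* For $v\in V_i$ and $z\in V_J$, splitting $z$ with $Q_{i+n}$ and using (2) gives
$$|a(v,z)|\lesssim\|\nabla v\|\big(\eta(n)\|\nabla z\|+2^{i+n}\|z\|\big).\tag{23}$$
By density this holds for $z\in H_0^1(\Omega)$.

Write $z=\sum_p\phi_pz$, where $\phi_p$ are the hat functions of all vertices of $\mathcal U_{j+n}$, with supports $O_p$. Suppose $O_p$ lies in the interior of a simplex of $\mathcal U_j$. Let $v_p\in V_{j+n}$ equal $F(p)\cdot(x-p)$ at the vertices in $O_p$, and zero at all others. Then $(\Theta F,\nabla(\phi_pz))=a(v_p,\phi_pz)$ and $\|\nabla v_p\|\lesssim\|F\|_{O_p}$. By (23) and finite overlap, the sum of these terms satisfies (22).

The remaining $O_p$ cover a fraction $O(2^{-n})$ of each simplex of $\mathcal U_j$. They contribute $O\big(2^{-n/2}\|F\|(\|\nabla z\|+2^{j+n}\|z\|)\big)$. This proves (22).

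Now let $\Theta=\theta I$ and $T\in\mathcal U_j$. Put $\chi=\min\{1,2^{j+n}\operatorname{dist}(\cdot,\mathbb R^d\setminus T)\}$ and $f=\chi\theta$. Then $\|\theta-f\|_T\lesssim2^{-n/2}|T|^{1/2}$. In $L^2(\mathbb R^d)$ write $f=f'+f''$, where $f''$ contains the Fourier frequencies of modulus above $2^{j+3n}$. Then $f''=\operatorname{div}\zeta$ for a gradient field with $\|\nabla\zeta\|\le\|f''\|$ and $\|\zeta\|\le2^{-j-3n}\|f''\|$. Apply (22) with $F$ equal to a coordinate vector on $T$ and zero elsewhere:
$$\|f''\|^2=\int ff''=\sum_i\int_T\theta\,\partial_i(\chi\zeta_i)-\int_T\theta\,\nabla\chi\cdot\zeta\lesssim\bar\eta(n)|T|^{1/2}\|f''\|.$$
Poincaré's inequality gives $\|f'-M_{j+4n}f'\|_T\lesssim2^{-n}|T|^{1/2}$. Adding the three contributions, $\|\theta-M_{j+4n}\theta\|_T\lesssim\bar\eta(n)|T|^{1/2}$. ∎

To apply Theorem 2 we must estimate $\mu$. For $0\le j\le J-N$, let $L_j$ be the projection of $L^2(\Omega)^d$ onto $\nabla\Psi_{j+N}$ that is orthogonal for $(\Theta\,\cdot,\cdot)$. Let $\Gamma_j$ be the matrix field with $\Gamma_j\xi=L_j\xi$ for constant vectors $\xi$. The decay argument in the next proof is that of Målqvist and Peterseim [16].

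**Lemma 9.** *There is $N_0$ such that, for $N>N_0$, $0\le i\le j\le J-N$ and $F\in\mathcal F_i$,*
$$\|L_jF-\Gamma_jF\|\lesssim2^{(i-j)/2}\|F\|.$$

*Proof.* Let $\phi_p$ and $O_p$ now refer to $\mathcal U_j$. For $\ell$ affine on $T\in\mathcal U_j$, let $\tilde\ell\in V_{j+N_0}$ agree with $\ell$ at the vertices interior to $T$ and vanish at all others. Then $\|\tilde\ell-\ell\|_T\lesssim2^{-N_0/2}\|\ell\|_T$. Fix $N_0$ so that $(\tilde\ell,\ell)_T\ge\frac12\|\ell\|_T^2$. For each interior vertex $p$, choose $T\ni p$ and solve $(\tilde\ell,\ell')_T=\ell'(p)$ for all affine $\ell'$. The function $b_p=\tilde\ell$ is supported in $T$ and satisfies
$$(b_p,\phi_{p'})=\delta_{pp'},\qquad\|\nabla b_p\|\lesssim2^j|T|^{-1/2}.$$

Let $j+N_0\le k\le J$ and $T'\in\mathcal U_j$. Let $\nabla u$ be the $\Theta$-orthogonal projection of $\xi1_{T'}$ onto $\nabla X_{j,k}$. We have $\|u\|_{O_p}\lesssim2^{-j}\|\nabla u\|_{O_p}$ for every vertex $p$, because either $(u,\phi_p)=0$ or $u$ vanishes on a boundary face of $O_p$.

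Put $D_r=\{x\in\Omega:\operatorname{dist}(x,T')>r2^{-j}\}$. Take a cutoff $0\le\chi\le1$ that vanishes outside $D_r$, equals one on $D_{r+1}$, and has $|\nabla\chi|\le2^j$. Let $y\in V_k$ be the nodal interpolant of $\chi u$. Summing over interior vertices, set
$$z=y-\sum_p(y,\phi_p)b_p\in X_{j,k}.$$
The coefficient $(y,\phi_p)$ vanishes if $\chi$ is identically zero or one on $O_p$. Hence, for a fixed $R$, $z=u$ on $D_{r+R}$ and $z=0$ outside $D_{r-R}$. On each simplex of $\mathcal U_k$ we have $\|y\|\lesssim\|u\|$ and $\|\nabla y\|\lesssim\|\nabla u\|+2^j\|u\|$. Therefore
$$\|\nabla z\|_{D_{r-R}\setminus D_{r+R}}\lesssim\|\nabla u\|_{D_{r-2R}\setminus D_{r+2R}}.$$
For $r\ge2R$, $z$ vanishes on $T'$, so $a(u,z)=0$. It follows that
$$\|\nabla u\|_{D_{r+2R}}^2\le C\big(\|\nabla u\|_{D_{r-2R}}^2-\|\nabla u\|_{D_{r+2R}}^2\big).$$
Iteration gives exponential decay. Since $L_j$ is the difference of these projections for $k=j+N$ and $k=j+N-1$,
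$$\|L_j(\xi1_{T'})\|_T\lesssim e^{-c2^j\operatorname{dist}(T,T')}|T'|^{1/2}|\xi|\qquad(T,T'\in\mathcal U_j).$$

On $T$ we have $L_jF-\Gamma_jF=\sum_{T'}L_j((F_{T'}-F_T)1_{T'})$, where $F_T$ is the value of $F$ on $T$. Only simplices $T'$ outside the ancestor $\widehat T\in\mathcal U_i$ of $T$ contribute. By the Cauchy–Schwarz inequality and symmetry in $T,T'$,
$$\begin{aligned}\|L_jF-\Gamma_jF\|^2&\lesssim\sum_{T,T'}e^{-c2^j\operatorname{dist}(T,T')}|T|\,|F_T-F_{T'}|^2\\&\lesssim\sum_Te^{-c'2^j\operatorname{dist}(T,\partial\widehat T)}|T|\,|F_T|^2\lesssim2^{i-j}\|F\|^2.\qquad∎\end{aligned}$$

The next proof follows the scheme of the $T(1)$ theorem for square functions [11]. The testing estimate contains $\mu$ itself, but with a small factor that can be absorbed.

**Lemma 10.** *If $\eta(n)\to0$, then $\sup_J\mu(N,J)\to0$ as $N\to\infty$.*

*Proof.* Let $N>N_0$. We may assume $J\ge N$, since otherwise $\mu=0$. Sums over $j$ are restricted to $0\le j\le J-N$. Let $\nu<\infty$ be the least number with $\sum_j\|L_jM_jF\|^2\le\nu^2\|F\|^2$ for all $F\in L^2(\Omega)^d$. We have
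$$\nabla\Pi_{j+N}Q_jw=L_jM_j\nabla w-L_jM_j\nabla(I-Q_j)w.$$
Since $\|L_jM_j\|\le\nu$ and $M_j^2=M_j$, (20) gives $\mu\lesssim\nu$. Also, by (22) and (2),
$$|(\Theta F,\nabla z)|\lesssim\bar\eta(n)\|F\|\,\|z\|_E\qquad(F\in\mathcal F_i,\ z\in V_J,\ Q_{i+3n}z=0).\tag{24}$$

*A single level.* Let $r=\lfloor(N-1)/4\rfloor$, and split $\psi\in\Psi_{j+N}$ with $Q_{j+N-1-r}$. Apply (10) to the coarse part and (24) to the rest. This gives
$$\|L_jM_j\|\lesssim\zeta_N:=\tau(r)+\bar\eta(r).\tag{25}$$
By Lemma 2, $\zeta_N\to0$.

*Testing.* Fix $n\ge1$ and $F\in\mathcal F_i$. For $j\ge i+3n$ write $L_jF=\nabla\psi_{j+N}$, and set all other $\psi_k$ to zero. Let $w$ and $s$ be as in Lemma 3. Then $Q_{i+3n}w=0$, so (24) and (11) give
$$s^2=(\Theta F,\nabla w)\lesssim\bar\eta(n)(1+\mu)\|F\|\,s.$$
Take $F=\xi1_T$ with $T\in\mathcal U_i$, and use Lemma 9. We obtain
$$\sum_{j\ge i+3n}\int_T|\Gamma_j|^2\lesssim\bar\eta(n)^2(1+\mu)^2|T|.\tag{26}$$

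*General fields.* For $F\in L^2(\Omega)^d$, write
$$L_jM_jF=L_j(M_j-M_{j-3n})F+(L_j-\Gamma_j)M_{j-3n}F+\Gamma_jM_{j-3n}F,$$
and sum the squared norms over $j$.

- The first terms give $O(n\zeta_N^2\|F\|^2)$, by (25) and orthogonality of the differences $(M_i-M_{i-1})F$.
- The second give $O(2^{-3n}\|F\|^2)$, by Lemma 9 applied to those differences.
- The third give $O(\bar\eta(n)^2(1+\mu)^2\|F\|^2)$, by (26) and (17).

Thus
$$\mu\le C\sqrt n\,\zeta_N+C\bar\eta(n)(1+\mu),$$
with $C$ independent of $n$, $N$ and $J$. Once $C\bar\eta(n)\le\frac12$, we get $\mu\le2C(\sqrt n\,\zeta_N+\bar\eta(n))$. Let $N\to\infty$ and then $n\to\infty$. ∎

We can now prove the main result.

**Theorem 4.** *Consider uniform refinement with $m$ steps per level of a smoother satisfying Assumptions 2 and 3, for instance symmetric Gauss–Seidel.*

*(a) $\gamma(m)\to0$ as $m\to\infty$ if and only if $\eta(n)\to0$. For every $m$, $\gamma(m)\gtrsim\lim_n\eta(n)^2$.*

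*(b) If $\omega(n)\to0$, then $\gamma(m)\to0$. If $\Theta$ is scalar, the converse holds, and $\gamma(m)\gtrsim\lim_n\omega(n)$ for every $m$.*

*(c) If $\Theta$ is scalar and $\omega(n)\asymp(1+n)^{-\beta}$ with $\beta>1$, then $\gamma(m)\asymp(\log m)^{-\beta}$ for all large $m$.*

*Proof.* (a) If $\eta(n)\to0$, Theorem 2 with Lemmas 2 and 10 gives $\gamma(m)\to0$. In the first inequality of Theorem 3, let $n\to\infty$ and then $p\to\infty$. This gives the lower bound, and hence the converse.

(b) Combine (a) with $\eta\le\kappa$ and Lemmas 7 and 8.

(c) The upper bound follows from Lemma 7 and the second part of Theorem 1 with $b=\beta/2$. By Lemmas 7 and 8, $\eta(n)\asymp n^{-\beta/2}$ for large $n$. The second inequality of Theorem 3, with $n=\lceil\log_2m\rceil$, then reads
$$n^{-\beta/2}\lesssim\gamma(m)^{1/2}+m^{-1/2}+n^{-\beta}.$$
For large $m$ the last two terms can be absorbed. ∎

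**Example.** Choose simplices $T_r\in\mathcal U_r$, $r\ge1$, with disjoint interiors and shrinking to a point. On each simplex of $\mathcal U_{2r}$ in $T_r$, let $f_r$ be the product of the barycentric coordinates. Let $f_r=0$ elsewhere. For a non-increasing sequence $\epsilon_r\in(0,1]$, put $\theta=1+\sum_r\epsilon_rf_r$. Then, for $n\ge1$,
$$\epsilon_n^2\lesssim\omega(n)\lesssim\epsilon_{\lceil n/4\rceil}^2+2^{-n}.$$
The lower bound comes from $T=T_n$. For the upper bound, the terms with $r<n/4$ have Lipschitz constant $O(2^{n/2})$, and the rest is bounded by $\epsilon_{\lceil n/4\rceil}$.

With $\epsilon_r=r^{-\beta/2}$ and $\beta>1$, $\theta$ is continuous on $\overline\Omega$ and $\gamma(m)\asymp(\log m)^{-\beta}$ for large $m$. With $\epsilon_r=\epsilon$, we have $1\le\theta\le1+\epsilon$ and $\theta$ is continuous away from one point, yet $\gamma(m)\gtrsim\epsilon^2$ for every $m$.

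### 4.3. Local refinement: arbitrary hanging nodes and general smoothers

We return to arbitrary sets $\Omega_k$ and drop Assumption 3.

**Theorem 5.** *Let $\sum_n\omega(n)<\infty$. On every level $k\ge1$, use $m_k\ge m\ge1$ steps of a smoother satisfying Assumption 2, for instance the $\ell^1$-damped smoother. Then*
$$a(E_Jv,v)\le\frac{\varepsilon(m)}{1+\varepsilon(m)}\,a(v,v)\qquad(v\in V_J),$$
*where $\varepsilon(m)$ is independent of $J$ and of the sets $\Omega_k$, and tends to zero as $m\to\infty$.*

*If $\omega(n)\lesssim(1+n)^{-\beta}$ with $\beta>1$, then $\varepsilon(m)\lesssim(1+\log m)^{1-\beta}$. If $\omega$ decays exponentially, there are $C,\alpha>0$, independent of $J$, $m$ and the $\Omega_k$, such that*
$$\|E_J\|_E\le\frac C{C+m^\alpha}.$$

*Proof.* Lemma 5 gives Assumption 1. Lemma 7 gives (12) with a square-summable $\kappa$ independent of the $\Omega_k$. Since $\eta\le\kappa$, Lemma 2 shows that $\tau(n)\to0$ uniformly in the $\Omega_k$. In the two special cases, $\kappa$ and $\tau$ are $O((1+n)^{-\beta/2})$ and exponentially small, respectively. Apply the first part of Theorem 1. ∎

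We do not claim that $\alpha$ is optimal. On quasi-uniform meshes with known elliptic regularity, the exponent in [8] may be better.

### 4.4. Local refinement: overlapping subdomains

Finally we revisit the two local refinement smoothers of [1]. Both use $V^0=V_0$ with an exact solver. Their other subspaces on level $k\ge1$ are as follows.

(i) Partition $\Omega$ into subdomains and enlarge each by the coarse mesh size. Assume that every enlarged subdomain meets a uniformly bounded number of others. Let $V^i$ contain the functions of $V_k$ supported in the $i$th enlarged subdomain, and solve exactly.

(ii) For $1\le i\le k$, let $V^i$ contain the functions of $V_i$ supported in $\Omega_i$. Take $R^i=(k\lambda^i)^{-1}I$, where $\lambda^i\lesssim4^i$ is the spectral radius of $A^i$.

For both, the bound in [1] is $C(1+J^2)/(C(1+J^2)+2m_J)$.

**Proposition 1.** *For every $\Theta$ as in Section 4.1, every $J\ge1$ and arbitrary $m_k\ge1$, we have $\|E_J\|_E\le e^{-cm_J}$ in case (i) and $\|E_J\|_E\le e^{-cm_J/J}$ in case (ii). The constant $c>0$ is independent of $J$, the $m_k$ and the $\Omega_k$.*

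*Proof.* Since $\|e_0\|_E\le\|e_J\|_E$, (3) gives $\|E_J\|_E\le\|S_J\|_E^{2m_J}$. In both cases $K_1\lesssim1$, as in [1]. This follows from bounded overlap in (i), and from $\|T^ix\|_E^2\le k^{-1}a(T^ix,x)$ for $i\ge1$ in (ii). By (15), it remains to bound $K_0$.

Take $v=\sum_lw_l$ from Lemma 5. In case (ii), this splitting gives $K_0\lesssim k$ directly. In case (i), expand each $w_l$, $l\ge1$, in the hat functions of $\mathcal U_l$. Those that occur are supported in $\Omega_l$, so they belong to $V_k$. Assign each to one subdomain whose closure contains its node. This splits $w_l=\sum_iw_{l,i}$ with $w_{l,i}\in V^i$ and $\sum_i\|w_{l,i}\|^2\lesssim\|w_l\|^2$. Applying (19) to $v_i=\sum_lw_{l,i}$ gives $K_0\lesssim1$. ∎

## 5. Conclusions

Without regularity, more pointwise smoothing does not always drive the V-cycle contraction number to zero uniformly in the levels. Under uniform refinement it does so exactly when the coupling $\eta(n)$ between distant levels vanishes. For scalar coefficients this is equivalent to $\omega(n)\to0$, and even for continuous coefficients the improvement can be logarithmic.

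With arbitrary hanging nodes, summability of $\omega$ is sufficient for a level-independent bound that tends to zero. Whether it can be replaced by $\omega(n)\to0$ on such meshes remains open, as does the best exponent $\alpha$ in Theorem 5.
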